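\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\Wo}{\mathbf{W}^{\mathrm{opt}}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\wo}{\mathbf{w}^{\mathrm{opt}}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tr}{\operatorname{tr}}

\title{The Principal Components Bias of Deep Linear Networks\\ Holds Throughout Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hacohen and Weinshall proposed that wide deep linear networks learn the principal components of their input in order of decreasing variance. Their theorem covers a fixed number of steps as the step size tends to zero. We prove that the ordering holds for the whole of training. The network has any depth and any number of outputs, starts from Gaussian weights at their scale, and may move far from its initial state. We show that a component with eigenvalue $d_j$ is learned after $\Theta(1/(\mu d_j))$ steps of size $\mu$. The constants depend only on the depth, the number of outputs and the norm of the optimal solution. The step size may be a constant multiple of the inverse top eigenvalue, and the required width is linear in the input dimension and subpolynomial in the condition number. We also show that the exponential law of the early phase does not persist. The error of a component at step $t$ is $O(1/(\mu t d_j))$, and this order is attained at every depth.
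\end{abstract}

\section{Introduction}

In linear regression, gradient descent (GD) treats each principal component of the data separately, and learns it at a rate proportional to its eigenvalue. \citet{HW22} observed the same ordering in deep networks and named it the \emph{Principal Components bias} (PC-bias). Their main theorem concerns a wide linear network with $L$ layers. It approximates the $j$-th column of the end-to-end matrix, written in principal coordinates, by
\begin{equation}\label{eq:old}
\lambda_j^t\,\bw_j^{(0)}+(1-\lambda_j^t)\,\wo_j,\qquad \lambda_j=1-\mu d_jL .
\end{equation}
In that theorem the number of steps is fixed first, and the step size $\mu$ is then taken small. It therefore does not reach the times $t\approx 1/(\mu d_j)$ at which components are actually learned.

There is a real obstacle at those times. The initialization in question puts the network in the feature-learning regime. The matrices that precondition the gradient change by an amount that does not vanish with the width, and they couple the components to one another. In Section~\ref{sec:theory} we show that the ordering survives this coupling, although formula \eqref{eq:old} does not. There are three parts to the result.

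\paragraph{(i) The learning time of each component.}
Column $j$ is close to zero while $\mu td_j$ is small, and close to its optimal value once $\mu td_j$ is large (Theorem~\ref{thm:main}). Both statements hold in relative error, for all $t$ and $j$ at once. The thresholds do not depend on the eigenvalues, the input dimension or the width. We assume no alignment between the labels and the principal directions, and no smallness of the target.

\paragraph{(ii) Width and step size.}
We need only $\mu\le c/d_{\max}$. For fixed accuracy and confidence, width $q\,\kappa^{o(1)}$ suffices, where $q$ is the input dimension and $\kappa$ is the condition number.

\paragraph{(iii) The true decay law.}
The error of column $j$ is at most $C/(\mu td_j)$. For every $L\ge2$ this order is attained, however wide the network and however small the step (Theorem~\ref{thm:sharp}). A learned component is disturbed again when a slower one takes its turn.

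\section{Background and Previous Work}

\subsection{Over-Parametrized Linear Networks}

The dynamics decouple exactly in the one-layer model \citep{AS17}. In deeper models they decouple under assumptions such as whitened inputs and aligned initial weights \citep{SMG14}, or a joint decomposition of the covariance and the cross-covariance \citep{GBL19}. \citet{DH19} and \citet{HXP20} obtain the convergence rate of linear regression at any depth. They use a scaling in which the weights stay near their initial values, and their widths are polynomial in $\kappa$.

The initialization of \citet{HW22} is, after a rescaling of the layers, the maximal update parametrization of \citet{YH21}. For three layers and one output, \citet{CCFF22} identify its infinite-width limit and prove that the limiting gradient flow converges exponentially to the minimum-norm solution. For two layers, \citet{TAJ24} express the preconditioner through the end-to-end matrix, and \citet{ZP26} prove global exponential convergence. \citet{MVM23} derive rates for the loss from the imbalance between layers. These results do not give the learning times of individual components. At general depth, \citet{BP25} derive mean-field equations by methods of statistical physics, and \citet{BH26} compute the effect of one step.

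The closest recent work is that of \citet{WKT26}. They prove scaling laws for the loss and the predictor norm at any depth, through a componentwise representation of the predictor. They treat gradient flow with one output, and power laws for both the spectrum and the target. Their layers are nearly balanced, because the initialization is small or because the target norm diverges. Here the spectrum is arbitrary, there are several outputs, and the imbalance can be as large as the weights. To our knowledge, no earlier result determines the learning time of every component in this setting.

\subsection{Related Proof Techniques}

We use the conservation of the layer imbalances \citep{ACH18,DHL18}, and its consequences for approximately balanced networks \citep{ACGH19}. \citet{TGHSS26} keep the tangent kernel nondegenerate during Langevin training by a change of measure back to the initialization. Appendix~\ref{app:random} has the same aim and also changes measure. As GD has no noise, we rely instead on near-preservation of volume. The comparison with a run from which one coordinate is removed is a leave-one-out argument, a method used for randomly initialized GD by \citet{CCFM19}.

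\section{Theoretical Analysis}\label{sec:theory}

\subsection{Notations and Definitions}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\sigma_k$ for the $k$-th largest singular value. The inputs and labels are the columns of $X\in\R^{q\times n}$ and $Y\in\R^{K\times n}$. The labels may be one-hot, but need not be. The network $\theta=(W_1,\dots,W_L)$ has $L\ge2$ layers and hidden layers of width $m$. Put $W_{b:a}=W_b\cdots W_a$, which is the identity if $b<a$. The \emph{compact representation} is $\bW=W_{L:1}\in\R^{K\times q}$, with columns $\bw_j$. We run GD with step size $\mu$ on $\frac12|\bW X-Y|^2$.

\begin{definition}[Initialization]
The entries of all the matrices $W_l^{(0)}$ are independent $\mathcal N(0,1/m)$.
\end{definition}

This is the STD initialization of \citet{HW22}, with Gaussian entries and equal hidden widths. It is invariant under rotations of the input, so we may work in principal coordinates, where $XX^\top=D=\operatorname{diag}(d_1,\dots,d_q)$. Let $d_{\max}$ and $d_{\min}$ be the largest and smallest nonzero $d_j$. Let $\Wo=YX^\top D^{+}$ be the minimum-norm solution, with columns $\wo_j$.

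\begin{definition}[Admissible data]
The data are \emph{$(R,\kappa)$-admissible} if $|\Wo|\le R$ and $d_{\max}\le\kappa\,d_{\min}$.
\end{definition}

\begin{definition}[Gradient and gradient scale matrices]
With $E=\bW-\Wo$, the gradient matrix is $G=ED$ and the excess loss is $\cL=\frac12\langle E,G\rangle$. The gradient scale matrices and the imbalances are
\[
A_l=W_{L:l+1}W_{L:l+1}^\top,\qquad B_l=W_{l:1}^\top W_{l:1},\qquad \Delta_l=W_{l+1}^\top W_{l+1}-W_lW_l^\top .
\]
\end{definition}

Values at step $t$ are written $\theta_t,E_t,G_t,\cL_t$, or with a superscript $(t)$ when there is another index. The letters $c,C$ denote positive constants that depend only on $(L,K,R)$ and may change from line to line. Finally, let
\[
\Lambda(x)=\log^{3/4}(e+x),\qquad N(s,t)=\mu\sum_{s\le i<t}|G_i| .
\]
Note that $e^{C\Lambda(x)}=x^{o(1)}$ as $x\to\infty$.

\subsection{The Dynamics of the Gradient Scale Matrices}

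To first order in $\mu$, a step changes $\bW$ by $-\mu\sum_lA_lGB_{l-1}$. Formula \eqref{eq:old} comes from replacing $A_l$ and $B_l$ by the identity. The following weaker properties hold for all time.

\begin{theorem}\label{thm:scale}
There is $\alpha=\alpha(L,K)\in(0,1]$ with the following property. Let $m\ge q\,e^{C\Lambda(\kappa)}$. Then there is an event of probability at least $1-(L+1)e^{-m/2}$ on which, for all $(R,\kappa)$-admissible data and all $\mu\le c/d_{\max}$:
\begin{enumerate}
\item[(i)] $\|W_l^{(t)}\|\le C$ and $\alpha I\preceq A_l^{(t)}\preceq CI$ for $1\le l\le L$, and $\|\Delta_l^{(t)}\|\le10$ for $1\le l<L$, at every $t\ge0$;
\item[(ii)] $N(s,t)\le C\Lambda(t/s)$ for $1\le s\le t$, and $N(0,\infty)\le C\Lambda(\kappa)$;
\item[(iii)] $|G_t|\le C/(\mu t)$ for $t\ge1$.
\end{enumerate}
\end{theorem}

\paragraph{Proof sketch.}
If the matrices $G_t$ are prescribed in advance, a step nearly preserves volume, because $\bW$ is multilinear in the layers. Among networks with bounded imbalances, those with a nearly singular $A_l$ occupy very little volume, even if the weights are large. This gives $\alpha$. We then bound the weights by treating the fast and slow columns separately. For (ii) we follow the norm of the first layer away from the directions already learned. The complete proof is in Appendices~\ref{app:random} and~\ref{app:scale}.

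\medskip
The exponent in (ii) matters. Part (iii) alone gives $N(s,t)\le C\log(et/s)$, which would let a perturbation grow by a factor $(t/s)^C$. Slow components could then be excited long before their turn. With any exponent below one, the growth is subpolynomial.

\subsection{Weight Evolution}

We now state the main result.

\begin{theorem}[PC-bias for all time]\label{thm:main}
Let the data be $(R,\kappa)$-admissible, let $\varepsilon,\delta\in(0,1)$, and suppose that
\[
\mu\le \frac{c}{d_{\max}},\qquad m\ge\frac{q+\log(1/\delta)}{\varepsilon^2}\;e^{C\Lambda(\kappa)} .
\]
With probability at least $1-\delta$, the following hold for every $t\ge0$ and every $j$, where $\tau=\mu td_j$:
\begin{align}
|\bw_j^{(t)}|&\le C\tau\,|\wo_j|+\varepsilon,\label{eq:early}\\
|\bw_j^{(t)}-\wo_j|&\le \frac{e^{C\Lambda(\tau)}}{1+\tau}\,\big(|\wo_j|+\varepsilon\big),\label{eq:late}\\
|\bw_j^{(t)}-\wo_j|&\le C/\tau\qquad(\tau>0).\label{eq:abs}
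\end{align}
\end{theorem}

\paragraph{Proof sketch.}
We train a second copy of the network on data from which component $j$ has been deleted. In that copy, column $j$ of the first layer never moves and is independent of all other weights. Its coupling to the other columns is therefore at most $\varepsilon$. The distance between the two copies and the error of column $j$ satisfy a pair of linear inequalities, which Theorem~\ref{thm:scale} lets us solve. The complete proof is in Appendix~\ref{app:main}.

\paragraph{Relation to the early-phase law.}
By \eqref{eq:early}, $\bw_j^{(t+1)}$ differs from \eqref{eq:old} by at most $2\varepsilon+C\mu(t+1)d_j$. Fixing $t$ and letting $\mu\to0$ recovers the main theorem of \citet{HW22} for our initialization. At later times \eqref{eq:old} predicts an error of order $e^{-L\tau}$. The next theorem shows that this fails, and that \eqref{eq:abs} is of the right order.

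\begin{theorem}[Sharpness]\label{thm:sharp}
For each $L\ge2$ there are $\rho,c,C>0$, depending only on $L$, with the following property. Let $K=1$, $q=2$, $\Wo=(\rho,\rho)$, $d_1\ge Cd_2>0$ and $\mu\le c/d_1$. Let $m$ be as in Theorem~\ref{thm:main}, with $R=2\rho$ and $\varepsilon=1/2$. With probability at least $1-\delta$ there is a step $t$ such that
\[
c\le\mu td_2\le C\qquad\text{and}\qquad |\bw_1^{(t)}-\wo_1|\ge\frac{c}{\mu td_1}.
\]
On the same event, $\|B_1^{(t')}-I\|\ge1$ at some step $t'\le t$.
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. For an example, take many copies of $\be_1/\rho$ and one copy of $\be_2/\rho$, all with label $1$. Here $\tau=\mu td_1$ is of order $d_1/d_2$, which is arbitrarily large. So no bound of order $o(1/\tau)$ holds with constants independent of the spectrum, and in particular no exponential bound does.

\section{PC-Bias: Implications}

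\paragraph{Learning order.}
Since $e^{C\Lambda(\tau)}/(1+\tau)\to0$, inequalities \eqref{eq:early} and \eqref{eq:late} give the following at once.

\begin{corollary}
For each $\xi\in(0,1/2)$ there are $0<\tau_-<\tau_+$, depending only on $(\xi,L,K,R)$, such that on the event of Theorem~\ref{thm:main} every column with $|\wo_j|\ge2\varepsilon/\xi$ satisfies
\[
|\bw_j^{(t)}|\le\xi|\wo_j|\ \text{ for } t\le\frac{\tau_-}{\mu d_j},\qquad
|\bw_j^{(t)}-\wo_j|\le\xi|\wo_j|\ \text{ for } t\ge\frac{\tau_+}{\mu d_j}.
\]
\end{corollary}

Thus, for two such columns with $d_i/d_j\ge\tau_+/\tau_-$, column $i$ is learned before column $j$ has left the vicinity of zero. This is so even if $\wo_j$ is much larger than $\wo_i$.

\paragraph{Early stopping.}
Let $\tau_j=\mu td_j$, and let $\Pi$ project on the components with $\tau_j\ge1$. Then $\Wo\Pi$ is the principal component regression estimator. Using \eqref{eq:early} for $\tau_j<1$ and \eqref{eq:late} for $\tau_j\ge1$, we get
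\[
|\bW^{(t)}-\Wo\Pi|^2\le C\sum_j\min\{\tau_j,\tau_j^{-1}\}\,|\wo_j|^2+Cq\varepsilon^2 .
\]
Stopping at step $t$ therefore acts like PCA with cutoff $1/(\mu t)$, except for components near the cutoff. This proves, at every stopping time, the connection suggested by \citet{HW22}.

\section{Summary and Discussion}

In a wide deep linear network, the eigenvalues of the data set the learning time of each component, up to factors that do not depend on the spectrum. This remains true when the layers learn features. What changes is the approach to the optimum, which can be algebraic in $\mu td_j$ while slower components are being learned.

The result has limits. We use Gaussian weights and equal hidden widths, whereas the early-phase theorem of \citet{HW22} allows other distributions and unequal widths. We have not optimized the dependence of the constants on $L$, $K$ and $R$, and it is poor. We do not know whether the factor $e^{C\Lambda(\tau)}$ in \eqref{eq:late}, or the dependence of the width on $\kappa$, can be removed.

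\appendix
\section{Random Matrices}\label{app:random}

Fix $M\ge3$, and let $\Omega_M$ be the convex set $\{\theta:\max_l\|W_l\|\le M\}$. In this appendix $C$ may depend on $(L,K,M)$, while $C_0$ depends only on $(L,K)$. We assume $m\ge\max\{q,4K\}$. In any dimension, $\gamma$ denotes the law of independent $\mathcal N(0,1/m)$ entries.

We use the following standard facts \citep{DS01,BLM13}. Under $\gamma$, a matrix with at most $m$ rows and at most $m$ columns has norm above $3$ with probability at most $e^{-m/2}$. A $1$-Lipschitz function exceeds its mean by $x/\sqrt m$ with probability at most $e^{-x^2/2}$. Also $\Pr(\chi^2_k\le xk)\le(ex)^{k/2}$. For $h\le1$, the unit ball of $\R^k$ has an $h$-net of size at most $(3/h)^k$.

\subsection{Elementary Lemmas}

For $\Gamma\in\R^{K\times q}$ let $f_\Gamma(\theta)=\langle\Gamma,\bW\rangle$ and $F_\Gamma(\theta)=\theta-\nabla f_\Gamma(\theta)$. The $l$-th block of $\nabla f_\Gamma$ is $\nabla_l=W_{L:l+1}^\top\Gamma W_{l-1:1}^\top$. We have $\nabla\cL=\nabla f_G$, so a GD step is $\theta_{t+1}=F_{\mu G_t}(\theta_t)$.

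\begin{lemma}\label{lem:basic}
On $\Omega_{M+1}$, each $W_{b:a}$ has operator norm at most $C$ and is $C$-Lipschitz for the Frobenius norms. Moreover,
\[
|\nabla f_\Gamma|\le C|\Gamma|,\qquad\|\nabla^2f_\Gamma\|\le C|\Gamma|,\qquad|\nabla^2f_\Gamma|\le C\sqrt m\,|\Gamma|,\qquad\tr\nabla^2f_\Gamma=0 .
\]
The map $F_\Gamma$ changes each $\Delta_l$, in operator norm, and each $|W_l|^2-|W_L|^2$ by at most $|\nabla f_\Gamma|^2$.
\end{lemma}

\begin{proof}
The claims on $W_{b:a}$ and the first two inequalities follow from the product rule and $|PQ|\le\|P\||Q|$. By multilinearity the diagonal blocks of the Hessian vanish. For $k<l$, block $(l,k)$ is the map $Z\mapsto PZ^\top Q$ with $P=W_{L:l+1}^\top\Gamma W_{k-1:1}^\top$ and $Q=W_{l-1:k+1}^\top\in\R^{m\times m}$. Its Frobenius norm is $|P||Q|\le C\sqrt m|\Gamma|$.

Finally, $W_{l+1}^\top\nabla_{l+1}=\nabla_lW_l^\top$ and $\langle W_l,\nabla_l\rangle=f_\Gamma$. So the two changes are $\nabla_{l+1}^\top\nabla_{l+1}-\nabla_l\nabla_l^\top$ and $|\nabla_l|^2-|\nabla_L|^2$.
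\end{proof}

\begin{lemma}\label{lem:balance}
If $\|\Delta_l\|\le10$ for all $l$, then $x=\max_l\|W_l\|$ satisfies
\[
x^2\le\|W_1\|^2+10L,\qquad\|\bW^\top\bW-B_1^L\|\le10L^2x^{2L-2}.
\]
\end{lemma}

\begin{proof}
Consecutive values of $\|W_l\|^2$ differ by at most $10$. For the second claim put
\[
P_k=W_{k-1:1}^\top(W_k^\top W_k)^{L-k+1}W_{k-1:1}=W_{k:1}^\top(W_kW_k^\top)^{L-k}W_{k:1}.
\]
Then $P_1=B_1^L$, $P_L=\bW^\top\bW$, and $\|P_{k+1}-P_k\|\le10(L-k)x^{2L-2}$.
\end{proof}

\begin{lemma}\label{lem:small}
Let $1\le k\le K$ and $n\ge m-K$. For $k\times n$ matrices and all $\zeta>0$, $\gamma(\sigma_k\le\zeta)\le(C_0\zeta)^{m/2}$.
\end{lemma}

\begin{proof}
If $\sigma_k\le\zeta$, some row is within $\sqrt K\zeta$ of the span of the others. For a given row the squared distance has law $\chi^2_{n-k+1}/m$, and $n-k+1\ge m/2$. So the probability is at most $K(\sqrt{2eK}\,\zeta)^{m/2}$ if $\sqrt{2eK}\,\zeta\le1$. Otherwise the claim is trivial.
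\end{proof}

\subsection{The Volume of Degenerate Networks}

By Lemma~\ref{lem:basic}, $Q(\theta)=|\theta|^2-L|W_L|^2$ is nearly conserved. We therefore use the measure $\nu$ given by $d\nu=e^{mL|W_L|^2/2}\,d\gamma$. Its Lebesgue density is $Z_m^{-1}e^{-mQ/2}$, where $Z_m$ is the normalizing constant of $\gamma$. For $\zeta\in(0,1)$ let
\[
\cB_\zeta=\Big\{\theta\in\Omega_{M+1}:\ \max_l\|\Delta_l\|\le10,\ \ \min_{2\le l\le L}\sigma_K(W_{L:l})\le\zeta^L\Big\}.
\]

\begin{lemma}\label{lem:volume}
If $m\ge Cq$, then $\nu(\cB_\zeta)\le(C_0\zeta)^{m/2}$.
\end{lemma}

It is essential that $C_0$ does not depend on $M$. The extra volume available to a large last layer will cancel against the constraint that it places on the first layer.

\begin{proof}
From the form of the Gaussian density, every measurable $\mathcal U\subset\{Z\in\R^k:|Z|^2\le b\}$ satisfies
\begin{equation}\label{eq:vol}
(m/2\pi)^{k/2}\operatorname{vol}(\mathcal U)\le e^{mb/2}\gamma(\mathcal U).
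\end{equation}

Call layer $L$ \emph{degenerate} if $\sigma_K(W_L)\le\zeta$. For $2\le l<L$, call layer $l$ degenerate if $|y^\top W_l|\le\zeta$ for some unit vector $y$ in the row space of $W_{L:l+1}$. If no layer is degenerate, then $\sigma_K(W_{L:l})>\zeta^{L-l+1}$ for all $l\ge2$. So every point of $\cB_\zeta$ has a degenerate layer.

Cover the possible values of $W_LW_L^\top$ by at most $C$ operator-norm balls of radius $1$, with centers $S\succeq0$ of norm at most $(M+1)^2$. Fix a center $S$. Let $s_1\ge\dots\ge s_r$ be its eigenvalues that exceed $40L$, and let $p=s_1\cdots s_r$. Then
\[
1\le p\le C,\qquad\det(S+I)\le C_0\,p,\qquad\tr S\le s_1+\dots+s_r+C_0 .
\]
We bound the $\gamma$-probability that $\|W_LW_L^\top-S\|\le1$, all imbalances have norm at most $10$, and one given layer is degenerate. We expose the layers from $L$ down to $1$.

\emph{The last layer.} On this event $|W_L|^2\ge\tr S-K$, and $Z=(S+I)^{-1/2}W_L$ has $|Z|^2\le K$. Changing variables to $Z$ and using \eqref{eq:vol}, the probability of the constraint on $W_L$ is at most
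\begin{equation}\label{eq:top}
e^{C_0m}\,e^{-m\tr S/2}\,p^{m/2}.
\end{equation}
Since $\sigma_K(Z)\le\sigma_K(W_L)$, requiring this layer to be degenerate adds a factor $(C_0\zeta)^{m/2}$, by \eqref{eq:vol} and Lemma~\ref{lem:small}.

\emph{A layer $l<L$.} Here $W_l$ is $m\times n$, with $n=q$ if $l=1$ and $n=m$ otherwise. Condition on higher layers that meet their constraints, and let $H=W_{l+1}^\top W_{l+1}$. By Weyl's inequality, applied once per layer, the $r$ largest eigenvalues of $H$ satisfy $|h_i-s_i|\le10L$. Hence $\frac34s_i\le h_i\le\frac54s_i$ and $h_i\ge60$.

Use an eigenbasis of $H$, and put $H_1=\operatorname{diag}(h_1,\dots,h_r)$. Split $W_l$ into its first $r$ rows $U$ and its remaining rows $U'$. The constraint $\|\Delta_l\|\le10$ implies
\[
\|UU^\top-H_1\|\le10,\qquad\|U'U^\top\|\le10 .
\]
The first inequality gives $H_1/2\preceq UU^\top\preceq2H_1$ and $|U|^2\ge\tr S-C_0$. Change variables to $(2H_1)^{-1/2}U$ and use \eqref{eq:vol}. This shows that it has probability at most $e^{C_0m}e^{-m\tr S/2}p^{n/2}$.

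Given such a $U$, the $m-r$ rows of $U'U^\top$ are independent $\mathcal N(0,UU^\top/m)$, and $\det UU^\top\ge p/C_0$. Bound their density by its maximum and use \eqref{eq:vol} with $b=100K$. The second inequality then has conditional probability at most $e^{C_0m}p^{-(m-r)/2}$. So the constraint on layer $l$ has probability at most
\begin{equation}\label{eq:lower}
e^{C_0m}\,e^{-m\tr S/2}\,p^{(n-m+r)/2}.
\end{equation}

Suppose also that $l\ge2$ and layer $l$ is degenerate, with unit vector $y=(y_1,y_2)$ split like the rows. Then $60|y_1|^2\le y^\top Hy\le\zeta^2+10$, so $|y_2|\ge1/2$. Let $U''$ be the restriction of $U'$ to $\ker U$. Given $U$, it is an $(m-r)\times(m-r)$ matrix with law $\gamma$, independent of $U'U^\top$. We have $|y_2^\top U''|\le\zeta$, and $y_2$ lies in a subspace of dimension at most $K$ that is determined by the higher layers. By Lemma~\ref{lem:small}, degeneracy adds a factor $(C_0\zeta)^{m/2}$ to \eqref{eq:lower}.

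\emph{Conclusion.} Multiply \eqref{eq:top} by the $L-1$ bounds \eqref{eq:lower}. The total exponent of $p$ is
\[
\tfrac12\big[m+(L-2)r+(q-m+r)\big]=\tfrac12\big[q+(L-1)r\big].
\]
On our event $d\nu/d\gamma\le e^{mL(\tr S+K)/2}$, which cancels the factors $e^{-m\tr S/2}$. Summing over the centers and the degenerate layer gives
\[
\nu(\cB_\zeta)\le C^{\,q}\,e^{C_0m}(C_0\zeta)^{m/2}.
\]
For $m\ge Cq$ the first factor is at most $e^m$.
\end{proof}

\subsection{Random Matrices under Arbitrary Updates}

The \emph{orbit} of a finite sequence $(\Gamma_i)$ starts at $\theta_0$ and is defined by $\theta_{i+1}=F_{\Gamma_i}(\theta_i)$.

\begin{proposition}\label{prop:nondeg}
There are $\alpha=\alpha(L,K)\in(0,1]$ and $\eta=\eta(L,K,M)\in(0,1]$ with the following property. Let $N\ge1$ and $m\ge qe^{CN}$. With probability at least $1-(L+1)e^{-m/2}$, we have $\theta_0\in\Omega_3$, and every finite sequence with
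\[
\sum_i|\Gamma_i|\le N,\qquad\sum_i|\Gamma_i|^2\le\eta,
\]
whose orbit stays in $\Omega_M$, ends at a network with $A_l\succeq\alpha I$ for $1\le l\le L$.
\end{proposition}

\begin{proof}
We have $\theta_0\in\Omega_3$ except with probability $Le^{-m/2}$. On $\Omega_3$, $\|\Delta_l\|\le9$.

\emph{One sequence.} Fix a sequence with $\sum|\Gamma_i|^2\le4\eta$. By Lemma~\ref{lem:basic}, we can choose $\eta$ so that $\|\nabla^2f_{\Gamma_i}\|\le1/2$ on $\Omega_{M+1}$, and so that along any orbit in $\Omega_{M+1}$
\[
\sum_i|\nabla f_{\Gamma_i}|^2\le1,\qquad\sum_i|\nabla^2f_{\Gamma_i}|^2\le m .
\]
Such an orbit, started in $\Omega_3$, keeps $\|\Delta_l\|\le10$ and changes $Q$ by at most $L$. Each $F_{\Gamma_i}$ is injective on the convex set $\Omega_{M+1}$. For symmetric $H$ with $\|H\|\le1/2$ we have $\log\det(I-H)\ge-\tr H-|H|^2$. The Hessians have trace zero, so the composed map has Jacobian at least $e^{-m}$ at the starting point of such an orbit.

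Let $\mathcal D$ be the set of $\theta_0\in\Omega_3$ whose orbit stays in $\Omega_{M+1}$ and ends in $\cB_\zeta$. Since $|\theta|^2\ge Q(\theta)$, a change of variables gives
\[
\gamma(\mathcal D)\le Z_m^{-1}\int_{\mathcal D}e^{-mQ(\theta_0)/2}\,d\theta_0\le e^{mL/2+m}\,\nu(\cB_\zeta).
\]
By Lemma~\ref{lem:volume} we can fix $\zeta=\zeta(L,K)$ so that $\gamma(\mathcal D)\le e^{-2m}$.

\emph{All sequences.} Let $0<h\le\eta/(4N)$, and take any sequence as in the statement. Cut it greedily into consecutive blocks, each of which is a single term or has $\sum|\Gamma_i|\le h$. Any two adjacent blocks have total size above $h$, so there are $n\le3N/h$ blocks. Replace each block by the point $\Gamma'$ nearest to its sum in a fixed $h^2$-net of the unit ball of $\R^{K\times q}$. The new sequence satisfies
\[
\sum|\Gamma'|\le N+nh^2\le4N,\qquad\sum|\Gamma'|^2\le2(\eta+hN)+2nh^4\le4\eta .
\]

Within a block of several terms, the original orbit moves by at most $Ch$. So if the original orbit enters any block at $\theta$, it leaves it within $Ch^2$ of $F_{\Gamma'}(\theta)$, by Lemma~\ref{lem:basic}. Also $F_{\Gamma'}$ is $e^{C|\Gamma'|}$-Lipschitz on $\Omega_{M+1}$. By induction, the two orbits differ at the ends of the blocks by at most $Cnh^2e^{4CN}$, provided this is at most $1$.

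Take $h=e^{-C'N}$ with $C'=C'(L,K,M)$ large. Then the new orbit stays in $\Omega_{M+1}$, and at the two endpoints the products $W_{L:l}$ differ by at most $\zeta^L/2$.

The number of possible new sequences is at most
\[
(3N/h+1)\,(3/h^2)^{3NqK/h}\le\exp(qe^{CN})\le e^m .
\]
So, except with probability $e^{-m}$, $\theta_0$ lies in none of the corresponding sets $\mathcal D$. Then the new endpoint has $\sigma_K(W_{L:l})>\zeta^L$ for $2\le l\le L$, and the original one has $\sigma_K(W_{L:l})\ge\zeta^L/2$. Take $\alpha=\zeta^{2L}/4$, and recall that $A_L=I$.
\end{proof}

\section{Supplementary Proofs}

Let $\alpha$ be as in Proposition~\ref{prop:nondeg}, and put $\beta=64K/\alpha$. Fix $M=M(L,K,R)\ge3$ so large that
\begin{align}
R+\tfrac14M^L+(M+1)^{L-1}\big(6+3\log(\beta M^{2L})+\sqrt\beta R\big)&\le\tfrac12M^L,\label{eq:M1}\\
\big(\tfrac14M^{2L}+10L^2(M+1)^{2L-2}\big)^{1/L}+10L&\le M^2.\label{eq:M2}
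\end{align}
This is possible because $\beta$ does not depend on $M$. From now on, constants depend only on $(L,K,R)$. The constant $c$ in $\mu d_{\max}\le c$ is decreased finitely many times, which does not affect the other constants.

On $\Omega_M$ we have $|E|\le\bar E:=2\sqrt KM^L$, and so $\mu|G|\le c\bar E$. For an interval $J$, let $\Pi_J$ project on the coordinates with $d_j\in J$. We abbreviate this to $\Pi_{>a}$ or $\Pi_{\le a}$ for half-lines.

\subsection{The Gradient Scale Matrices}\label{app:scale}

\begin{lemma}\label{lem:stable}
Let $\cT(\theta)=\theta-\mu\nabla\cL(\theta)$. If $\theta,\theta'\in\Omega_M$ have gradient matrices $G,G'$, then
\[
|\cT(\theta)-\cT(\theta')|\le\big(1+C\mu(|G|+|G'|)\big)\,|\theta-\theta'| .
\]
\end{lemma}

\begin{proof}
Put $v=\theta-\theta'$ and $g=\nabla f_G(\theta)-\nabla f_{G'}(\theta')$. Expand $f_G$ around $\theta$ and $f_{G'}$ around $\theta'$. By Lemma~\ref{lem:basic},
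\[
\langle g,v\rangle\ge\langle G-G',\bW-\bW'\rangle-C(|G|+|G'|)|v|^2,\qquad|g|\le C|G-G'|+C|G||v| .
\]
Since $G-G'=(\bW-\bW')D$, the inner product on the right is at least $|G-G'|^2/d_{\max}$. Now expand $|v-\mu g|^2$. For small $c$, the terms in $|G-G'|^2$ have a nonpositive sum, and $\mu^2|G|^2\le\mu|G|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scale}]
We work on the event of Proposition~\ref{prop:nondeg}, with $N=C\Lambda(\kappa)$ as found in Step~3. This event does not depend on the data or on $\mu$. We prove by induction that $\theta_t\in\Omega_M$ and $A_l^{(t)}\succeq\alpha I$. This holds at $t=0$, by taking the empty sequence. Assume that it holds for all $t<T$.

\emph{Step 1: descent.} For small $c$, each step has length at most $1$, so $\theta_T\in\Omega_{M+1}$. On that set $\nabla\cL$ is $Cd_{\max}$-Lipschitz, by Lemma~\ref{lem:basic}. The first block of $\nabla\cL$ has squared norm $\langle G,A_1G\rangle$. So for $t<T$,
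\begin{equation}\label{eq:descent}
\cL_t-\cL_{t+1}\ge\tfrac\mu2|\nabla\cL(\theta_t)|^2\ge\tfrac{\alpha\mu}2|G_t|^2 .
\end{equation}
Summing, and using $\cL_0\le Cd_{\max}$, we get for small $c$
\begin{equation}\label{eq:squares}
\mu^2\sum_{t<T}\big(|\nabla\cL(\theta_t)|^2+|G_t|^2\big)\le C\mu d_{\max}\le\eta .
\end{equation}
By Lemma~\ref{lem:basic}, up to time $T$ we have $\|\Delta_l\|\le10$, and $|W_1|^2-|W_L|^2$ varies by at most $1$.

Since $2\cL_t\le\bar E|G_t|$, inequality \eqref{eq:descent} gives $1/\cL_{t+1}\ge1/\cL_t+2\alpha\mu/\bar E^2$ as long as the loss is nonzero. Hence
\begin{equation}\label{eq:loss}
\cL_t\le\frac{2KM^{2L}}{\alpha\mu t}\qquad(1\le t\le T).
\end{equation}

\emph{Step 2: the weights stay bounded.} Let $a=\beta/(\mu T)$. For the fast columns, \eqref{eq:loss} gives
\[
|E_T\Pi_{>a}|^2\le2\cL_T/a\le M^{2L}/16 .
\]
For the slow columns we study the first layer. Write $V_t=W_{L:2}^{(t)}$. The $j$-th column of $W_1$ follows the recursion
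\[
x_{t+1}=x_t-\mu zV_t^\top(V_tx_t-w),
\]
with $z=d_j$ and $w=\wo_j$. For $0\le z\le d_{\max}$ we have $\mu z\|V_t\|^2\le1$. Expanding the square, any solution therefore satisfies
\begin{equation}\label{eq:energy}
|x_{t+1}|^2\le|x_t|^2+\mu z\big(|w|^2-|V_tx_t|^2\big).
\end{equation}
Let $\Phi_{t,s}(z)$ be the propagator from time $s$ to time $t$ for $w=0$, and let $\Phi=\Phi_{T,0}$. Then
\[
W_1^{(T)}\be_j=\Phi(d_j)W_1^{(0)}\be_j+\xi_j,
\]
where $\xi_j$ is the solution started at $0$. By \eqref{eq:energy}, $|\xi_j|^2\le\beta|\wo_j|^2$ when $d_j\le a$.

For unit vectors $x,y$,
\[
\langle y,\Phi'(z)x\rangle=-\mu\sum_{t<T}\big\langle V_t\Phi_{T,t+1}(z)^\top y,\ V_t\Phi_{t,0}(z)x\big\rangle .
\]
Apply \eqref{eq:energy} with $w=0$ to the recursion, and also to the recursion with the order of the $V_t$ reversed. Each of the two sequences in the inner product has squared norms summing to at most $1/(\mu z)$. The propagators are also contractions. So $\|\Phi'(z)\|\le\min\{1/z,\ \mu TM^{2L}\}$. Now
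\[
\sum_{j:\,d_j\le a}\Phi(d_j)W_1^{(0)}\be_j\be_j^\top=W_1^{(0)}\Pi_{\le a}+\int_0^{\min\{a,d_{\max}\}}\Phi'(z)\,W_1^{(0)}\Pi_{(z,a]}\,dz .
\]
As $\|W_1^{(0)}\|\le3$, we conclude that
\[
\|W_1^{(T)}\Pi_{\le a}\|\le6+3\log(\beta M^{2L})+\sqrt\beta R .
\]
Combining the fast and slow columns, \eqref{eq:M1} gives $\|\bW^{(T)}\|\le M^L/2$. Lemma~\ref{lem:balance} and \eqref{eq:M2} then give $\theta_T\in\Omega_M$.

\emph{Step 3: the length of the path.} Fix $1\le s<t\le T$, and put
\[
a=\frac1{\mu s},\qquad a'=\frac1{\mu t},\qquad\varrho=|\Wo\Pi_{(a',a]}|,\qquad h=1+\log(t/s).
\]
Let $P$ project on the row space of $\Wo\Pi_{>a}$. It has rank at most $K$, and $P=\Pi_{>a}P$. Consider
\[
\psi_i=|W_1^{(i)}(I-P)|^2=|W_1^{(i)}|^2-|W_1^{(i)}P|^2 .
\]
Both $|W_L|^2$ and $|W_1P|^2$ are at most $KM^2$, so Step~1 gives $|\psi_t-\psi_s|\le C$. On the other hand, $\psi_{i+1}-\psi_i$ equals $-2\mu\langle\bW^{(i)}(I-P),G_i\rangle$ plus a term between $0$ and $\mu^2|\nabla\cL(\theta_i)|^2$. Also
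\[
\bW(I-P)=E-EP+\Wo\Pi_{\le a}.
\]
Summing over $s\le i<t$ and using \eqref{eq:squares}, we obtain
\[
2\mu\sum_i\cL_i\le C+\mu\sum_i|E_iP||G_i|+\mu\sum_i\big|\langle\Wo\Pi_{\le a},G_i\rangle\big| .
\]
We have $|E_iP|\le|E_i\Pi_{>a}|\le\mu s|G_i|$. By \eqref{eq:descent} and \eqref{eq:loss}, the first sum on the right, with its factor $\mu$, is at most $2\mu s\cL_s/\alpha\le C$. In the second, the coordinates with $d_j\le a'$ contribute at most $\mu t\,a'R\bar E\le C$. The other coordinates contribute at most $\varrho N(s,t)$. Thus $\mu\sum_i\cL_i\le C(1+\varrho N(s,t))$.

By \eqref{eq:descent}, summation by parts and \eqref{eq:loss},
\[
\mu^2\sum_ii\,|G_i|^2\le\frac2\alpha\Big(\mu s\cL_s+\mu\sum_i\cL_i\Big)\le C\big(1+\varrho N(s,t)\big).
\]
Since $\sum_i1/i\le h$, Cauchy--Schwarz gives $N(s,t)^2\le Ch(1+\varrho N(s,t))$. Therefore
\begin{equation}\label{eq:piece}
N(s,t)\le C\big(\sqrt h+\varrho h\big).
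\end{equation}

Now cut $[s,t]$ at the points $sb^k$, where $b=\lceil e^{\sqrt h}\rceil$. There are at most $2\sqrt h$ pieces, and each has its own parameters $h_k\le3\sqrt h$ and $\varrho_k$. The spectral intervals of the pieces are disjoint. So $\sum_k\varrho_k^2\le R^2$, and $\sum_k\varrho_k\le\sqrt2Rh^{1/4}$. Adding \eqref{eq:piece} over the pieces gives
\[
N(s,t)\le Ch^{3/4}\le C\Lambda(t/s).
\]

To bound the total length, let $t_1=\lceil1/(\mu d_{\max})\rceil$ and $t_2=\lceil1/(\mu d_{\min})\rceil$. The steps before $t_1$ contribute at most $\mu t_1d_{\max}\bar E\le C$. Those between $t_1$ and $t_2$ contribute at most $C\Lambda(\kappa)$. For later steps, $|G_i|^2\ge2d_{\min}\cL_i$ and \eqref{eq:descent} give
\[
\mu|G_i|\le Cd_{\min}^{-1/2}\big(\sqrt{\cL_i}-\sqrt{\cL_{i+1}}\big).
\]
By \eqref{eq:loss}, these steps contribute at most $C(\cL_{t_2}/d_{\min})^{1/2}\le C$. Hence $N(0,T)\le C\Lambda(\kappa)$, with a constant independent of $T$.

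\emph{Step 4: conclusion.} By \eqref{eq:squares} and Steps~2 and~3, Proposition~\ref{prop:nondeg} applies to the sequence $(\mu G_t)_{t<T}$. So $A_l^{(T)}\succeq\alpha I$. This completes the induction, and proves (i) and (ii).

For (iii), apply Lemma~\ref{lem:stable} to $\theta_i$ and $\theta_{i+1}$:
\[
|\nabla\cL(\theta_{i+1})|\le\big(1+C\mu(|G_i|+|G_{i+1}|)\big)\,|\nabla\cL(\theta_i)| .
\]
By \eqref{eq:descent} and \eqref{eq:loss}, some integer $s\in[t/2,t]$ has $|G_s|\le C/(\mu t)$. Since $\sqrt\alpha|G|\le|\nabla\cL|\le C|G|$, part (ii) gives $|G_t|\le Ce^{CN(s,t+1)}|G_s|\le C/(\mu t)$.
\end{proof}

\subsection{Weight Evolution}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the event of Theorem~\ref{thm:scale}, which fails with probability at most $\delta/2$. Inequality \eqref{eq:abs} follows from part (iii), because $G_t\be_j=d_j(\bw_j^{(t)}-\wo_j)$.

Fix $j$, and put $d=d_j$ and $P=I-\be_j\be_j^\top$. Let $\tilde\theta_t$ be the GD iterates from the same $\theta_0$, on the data with row $j$ of $X$ set to zero. These data are admissible, so Theorem~\ref{thm:scale} applies to $\tilde\theta_t$ on the same event. (If they vanish, $\tilde\theta_t$ is constant and the bounds are trivial.) Their gradient matrix at any $\theta$ is $G(\theta)P$.

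\emph{Step 1: the deleted column stays uncoupled.} Let $u=W_1^{(0)}\be_j$. In the second run, $\tilde W_1^{(t)}\be_j=u$ for all $t$. The updates of $\tilde W_1P,\tilde W_2,\dots,\tilde W_L$ do not involve $u$, so these matrices are independent of $u$. Let $Z_t$ be the matrix obtained by stacking
\[
\tilde W_{L:2}\qquad\text{and}\qquad(\tilde W_{l:2}\tilde W_1P)^\top\tilde W_{l:2}\quad(1\le l<L),
\]
all at time $t$. The sequence $(Z_t)$ is independent of $u$, and $Z_tu$ consists of the vectors $\tilde\bw_j^{(t)}$ and $P\tilde B_l^{(t)}\be_j$.

By Theorem~\ref{thm:scale} and Lemma~\ref{lem:basic}, our event is contained in the event
\[
\sup_t\|Z_t\|\le C,\qquad\sum_t|Z_{t+1}-Z_t|\le C\Lambda(\kappa),
\]
which is independent of $u$. Condition on a sequence $(Z_t)$ in this larger event. The function $u\mapsto\sup_t|Z_tu|$ is $C$-Lipschitz. Since $Z_0$ has at most $K+Lq$ rows, its mean is at most
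\[
m^{-1/2}\Big(|Z_0|+\sum_t|Z_{t+1}-Z_t|\Big)\le Cm^{-1/2}\big(\sqrt q+\Lambda(\kappa)\big).
\]
By Gaussian concentration and the assumption on $m$, it exceeds $\varepsilon$ with probability at most $\delta/(2q)$. We discard these $q$ events, one for each $j$.

Put $z_t=|\theta_t-\tilde\theta_t|$. By Lemma~\ref{lem:basic}, we now have for all $t$ and all $0\le l<L$
\begin{equation}\label{eq:couple}
|\bw_j^{(t)}|\le\varepsilon+Cz_t,\qquad|PB_l^{(t)}\be_j|\le\varepsilon+Cz_t .
\end{equation}
If $d=0$, then $z_t=0$ and $\wo_j=0$, and we are done. Assume $d>0$.

\emph{Step 2: two linear inequalities.} Let $r_t=|\bw_j^{(t)}-\wo_j|$ and $g_t=|G_t|+|\tilde G_t|$. A step of the first run is a GD step for the modified data, plus the term $-\mu\nabla f_{G_t\be_j\be_j^\top}(\theta_t)$. This term has norm at most $C\mu dr_t$. Lemma~\ref{lem:stable} gives
\begin{equation}\label{eq:z}
z_{t+1}\le(1+C\mu g_t)z_t+C\mu d\,r_t .
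\end{equation}

Telescoping the product of the layers gives the exact identity
\[
\bW^{(t+1)}=\bW^{(t)}-\mu\sum_{l=1}^L\hat A_l\,G_tB_{l-1}^{(t)},\qquad\hat A_l=W^{(t+1)}_{L:l+1}\big(W^{(t)}_{L:l+1}\big)^\top .
\]
Here $\|\hat A_l-A_l^{(t)}\|\le C\mu|G_t|\le Cc$. Let $b_l=\be_j^\top B_{l-1}^{(t)}\be_j$, so that $0\le b_l\le C$ and $b_1=1$. The $j$-th column of the identity reads
\[
E_{t+1}\be_j=\Big(I-\mu d\sum_lb_l\hat A_l\Big)E_t\be_j-\mu\sum_l\hat A_l\,G_t\,PB_{l-1}^{(t)}\be_j .
\]
We have $\alpha I\preceq\sum_lb_lA_l^{(t)}\preceq CI$. So for small $c$, the matrix in parentheses has norm at most $1-\alpha\mu d/2$. With \eqref{eq:couple}, this gives
\begin{equation}\label{eq:r}
r_{t+1}\le(1-\alpha\mu d/2)\,r_t+C\mu g_t(z_t+\varepsilon).
\end{equation}

\emph{Step 3: before the column's turn.} Let $\omega=|\wo_j|+\varepsilon$ and $\tau=\mu td$. By Theorem~\ref{thm:scale}(ii), applied to both runs,
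\begin{equation}\label{eq:amp}
\prod_{s\le i<t}(1+C\mu g_i)\le e^{C\Lambda(t/s)}\le C\sqrt{t/s}\qquad(1\le s\le t).
\end{equation}
Since $z_0=0$, iterating \eqref{eq:z} gives
\[
z_t\le C\mu d\sum_{s<t}\sqrt{\frac t{s+1}}\;r_s\le C\tau\max_{s<t}r_s .
\]
By \eqref{eq:couple}, $r_t\le\omega+C_1\tau\max_{s<t}r_s$ for a constant $C_1\ge1$. Put $c_1=1/(2C_1)$. Induction on $t$ shows that
\begin{equation}\label{eq:first}
r_t\le2\omega,\qquad z_t\le C\tau\omega,\qquad|\bw_j^{(t)}|\le\varepsilon+C\tau\omega\qquad\text{for }\tau\le c_1 .
\end{equation}

\emph{Step 4: after its turn.} We may assume $c\le c_1$. Then $t_0=\lfloor c_1/(\mu d)\rfloor\ge c_1/(2\mu d)$. Let
\[
y_t=z_t+\varepsilon+C_2r_t,
\]
where $C_2\ge1$ is so large that the decrease of $C_2r_t$ in \eqref{eq:r} absorbs the last term of \eqref{eq:z}. Then $y_{t+1}\le(1+C\mu g_t)y_t$. By \eqref{eq:first}, $y_t\le C\omega$ for $t\le t_0$. Applying \eqref{eq:amp} with $s=t_0$, we get
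\[
y_t\le e^{C\Lambda(\tau)}\omega\qquad\text{for all }t .
\]
This proves \eqref{eq:late} for $\tau\le1$.

If $\tau>1$, then $t\ge2$. Iterate \eqref{eq:r} from $s=\lceil t/2\rceil$ to $t$. This takes at least $t/3$ steps, and on them $\mu g_i\le C/t$ by Theorem~\ref{thm:scale}(iii). Hence
\[
r_t\le e^{-\alpha\tau/6}\,r_s+\frac{2}{\alpha\mu d}\cdot\frac Ct\max_{s\le i<t}y_i\le\frac{e^{C\Lambda(\tau)}}{1+\tau}\,\omega,
\]
which is \eqref{eq:late}.

In particular $|\bw_j^{(t)}|\le C\omega$ for all $t$. Using this for $\tau>c_1$ and \eqref{eq:first} for $\tau\le c_1$, we get $|\bw_j^{(t)}|\le C\tau|\wo_j|+C\varepsilon$. Running the argument with $\varepsilon/C$ in place of $\varepsilon$ gives \eqref{eq:early}.
\end{proof}

\subsection{Sharpness}\label{app:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We first choose $\rho$. Consider any sequence of networks, of any widths, with $\|\Delta_l\|\le10$ and $\bW/\rho\to v$ as $\rho\to\infty$. By Lemma~\ref{lem:balance}, $\max_l\|W_l\|=O(\rho^{1/L})$, and so $(\rho^{-2/L}B_1)^L\to v^\top v$. The $L$-th root is continuous on positive semidefinite $2\times2$ matrices. Hence
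\[
\rho^{-2/L}|W_1\be_1|^2\longrightarrow\be_1^\top(v^\top v)^{1/L}\be_1=
\begin{cases}1,&v=(1,0),\\ 2^{1/L-1},&v=(1,1).\end{cases}
\]
Note that $2^{1/L-1}\le2^{-1/2}<0.81$. We can therefore fix $\rho=\rho(L)\ge12^L$ such that every network with $\|\Delta_l\|\le10$ satisfies
\begin{equation}\label{eq:two}
\begin{aligned}
|\bW-(\rho,0)|\le2&\ \Longrightarrow\ |W_1\be_1|\ge0.99\,\rho^{1/L},\\
|\bW-(\rho,\rho)|\le2&\ \Longrightarrow\ |W_1\be_1|\le0.9\,\rho^{1/L}.
\end{aligned}
\end{equation}

Now work on the event constructed in the proof of Theorem~\ref{thm:main}, with $R=2\rho$ and $\varepsilon=1/2$. It is contained in the event of Theorem~\ref{thm:scale}, and all constants depend only on $L$.

Choose $t'$ with $c'/2\le\mu t'd_2\le c'$, where $c'$ is so small that \eqref{eq:early} gives $|\bw_2^{(t')}|\le1$. If $d_1/d_2$ is large enough, \eqref{eq:abs} gives $|\bw_1^{(t')}-\rho|\le1$. Choose $t''>t'$ with $C'\le\mu t''d_2\le2C'$, where $C'$ is so large that \eqref{eq:abs} bounds both errors at time $t''$ by $1$. Such integers exist for small $c$.

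By \eqref{eq:two}, $\|B_1^{(t')}-I\|\ge1$, and the vector $W_1\be_1$ moves by at least $0.09\,\rho^{1/L}\ge1$ between $t'$ and $t''$. In step $t$ it moves by at most $C\mu d_1|\bw_1^{(t)}-\rho|$. So some $t\in[t',t'')$ satisfies
\[
|\bw_1^{(t)}-\rho|\ge\frac1{C\mu t''d_1}\ge\frac{c}{\mu td_1},
\]
where the last inequality uses $t''/t'\le4C'/c'$.
\end{proof}

\end{document}
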